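# Learning a Rough Conductivity: A Sharp Threshold at Hölder Exponent 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Darcy flow is a standard test problem for learning methods in inverse problems. The task is to learn the conductivity $f$ in $-\nabla\cdot(f\nabla u)=g$ from noisy values of $u$. Existing nonparametric guarantees require more than half a derivative of $f$, and it has been open whether any smoothness is needed. We show that it is, and we find the critical amount.

In dimension $d\ge3$, for every smooth domain and smooth positive source, Hölder balls of exponent $\alpha>1/4$ are learnable at a polynomial rate by projected gradient descent on a convex risk. For $\alpha<1/4$ they are not learnable by any method, because two different conductivities produce the same $u$. The optimal rate exponent vanishes linearly at the threshold. In dimension two, every positive Hölder exponent suffices.

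## 1 Introduction

In an inverse learning problem, the function we want is not the one we observe. The data have the form
$$\mathbf Y=u_f(\mathbf X)+\text{noise},$$
where $u_f$ depends on the unknown $f$ through a known physical law. A central nonlinear example is Darcy flow, where $f$ is the conductivity of a medium and $u_f$ is the pressure created by a known source. It is a benchmark for operator learning and physics-informed learning, and a prototype for the theory of nonlinear statistical inverse problems.

The first question about a hypothesis class is whether it can be learned at all. In ordinary regression every Hölder ball can, however small its exponent. For Darcy flow this was known only for fairly smooth classes, although the usual models of porous media are rough. We determine the critical exponent in every dimension $d\ge2$.

The rest of this section describes our contribution and earlier work. Section 2 defines the learning problem, and Section 3 gives three settings in which it arises. Section 4 contains the stability theory, the algorithm and the main theorem. The longer proofs are in the appendices.

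### 1.1 Contribution

Our first result is negative. For $d\ge3$ and $\alpha<1/4$, we construct two conductivities, arbitrarily close to the constant $1$ in $C^\alpha$, with identical solutions. A strictly positive source therefore does not identify a continuous conductivity.

Our second result is a matching positive one. For $1/4<\alpha<1/2$ we prove
$$\|f-f'\|_{L^2}\le C\|\nabla u_f-\nabla u_{f'}\|_{L^2}^{(4\alpha-1)/(6\alpha)},$$
and we show that this exponent cannot be improved when $d\ge3$. We deduce polynomial upper and lower bounds on the minimax risk. For $d=2$ we prove learnability for every $\alpha>0$.

The value $1/4$ has the following explanation. If two conductivities share a solution $u$, their difference is transported by the field $\nabla u$. A $C^\alpha$ quantity transported by a $C^\beta$ field obeys an energy balance when $2\alpha+\beta>1$. Although $\nabla u$ is only $C^\alpha$, it becomes $C^{2\alpha}$ in coordinates that are harmonic for the *reciprocal* conductivity $1/f$. Conversely, ripples of size $\varepsilon$ in the conductivity can give the streamlines an incompressible drift of size $\varepsilon^2$, and this drives the counterexample.

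### 1.2 Literature Review

Identifiability of smooth conductivities is classical; see Richter (1981) and Kohn and Lowe (1988). The closest work to ours is Bonito et al. (2017). For a positive source, they prove Hölder stability on $H^1$ balls and, under further conditions, on $H^s$ balls with $s>1/2$. They also treat $d=1$ and piecewise constant coefficients. Their results leave open whether a positive source identifies a general bounded, or continuous, conductivity in higher dimension. To our knowledge, no counterexample was known, and no guarantee covered a Hölder ball of exponent below $1/2$.

Statistical rates for smooth conductivities were obtained by Nickl et al. (2020) and Giordano and Nickl (2020). Wang (2026) gives polynomial-time estimators for Sobolev smoothness above $1+d/2$, and our algorithm follows the same plug-in principle. Liu et al. (2026) study linear functionals. They also report that Reiß and Wang determined the minimax $L^2$ rate, up to logarithms, on local classes around the constant conductivity on a ball.

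Our proofs borrow several ideas. The stability argument combines the weighted energy identity of Bonito et al. (2017) with the commutator method of DiPerna and Lions (1989) and Constantin et al. (1994). Owhadi and Zhang (2007) used harmonic coordinates for $f$ itself to gain regularity of $u$.

The counterexample passes errors to finer scales, as in convex integration (De Lellis and Székelyhidi, 2013; Modena and Székelyhidi, 2018). Multiscale mixing flows and the Obukhov–Corrsin relation $2\alpha+\beta=1$ come from passive scalar turbulence (Drivas et al., 2022; Colombo et al., 2023; Armstrong and Vicol, 2025; Hess-Childs and Rowan, 2025). There the incompressible velocity can be chosen freely, whereas ours must be a gradient. We meet this constraint with oscillatory controls, in the spirit of Sussmann and Liu (1991).

## 2 Problem Formulation

Let $\mathcal O\subset\mathbb R^d$ be a bounded domain and $g$ a known source. For a conductivity $f$, let $u_f\in H^1_0(\mathcal O)$ be the weak solution of
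$$-\nabla\cdot(f\nabla u_f)=g. \tag{1}$$
We observe $n$ independent copies of
$$(\mathbf X,\mathbf Y),\qquad \mathbf Y=u_{f^\circ}(\mathbf X)+\xi,$$
where $\mathbf X$ is uniform on $\mathcal O$ and $\xi\sim N(0,1)$ is independent of $\mathbf X$. The unknown $f^\circ$ belongs to
$$\mathcal F_\alpha=\{f:\ \|f-1\|_{C^\alpha(\overline{\mathcal O})}\le R,\ f\ge f_{\min}\}.$$
Here $\|\cdot\|_{C^\alpha}=\|\cdot\|_\infty+[\cdot]_\alpha$, and $[\cdot]_{\alpha,S}$ denotes the Hölder seminorm on a set $S$. We call $\mathcal F_\alpha$ *learnable* if the minimax risk
$$\mathfrak M_n=\inf_{\hat f}\sup_{f^\circ\in\mathcal F_\alpha}\mathbb E\|\hat f-f^\circ\|_{L^2}^2$$
tends to zero.

We use the norm $\|F\|_{H^{-1}}=\min\{\|r\|_{L^2}:\nabla\cdot r=F\}$ and define the residual
$$\mathcal E(f',f)=\|\nabla\cdot(f'\nabla u_f)+g\|_{H^{-1}}.$$
The distribution inside this norm equals both $\nabla\cdot((f'-f)\nabla u_f)$ and $\nabla\cdot(f'\nabla(u_f-u_{f'}))$. Hence, on $\mathcal F_\alpha$,
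$$f_{\min}\|\nabla u_f-\nabla u_{f'}\|_{L^2}\le\mathcal E(f',f)\le(1+R)\|\nabla u_f-\nabla u_{f'}\|_{L^2}. \tag{2}$$

We write $\delta(x)=\operatorname{dist}(x,\partial\mathcal O)$. We fix a smooth probability density $\kappa$, supported in the unit ball and positive at the origin, and set $\kappa_\ell=\ell^{-d}\kappa(\cdot/\ell)$. Constants $c,C>0$ may depend on $\mathcal O,g,\alpha,R,f_{\min}$.

## 3 Examples: motivation

**Physics-informed learning.** These methods fit a pair $(f,u)$ by penalizing the data misfit and the residual of (1) (Raissi et al., 2019). If two conductivities share a solution, both minimize the weak form of the population loss. Our results say how much regularity must be imposed for a small loss to imply a good estimate of $f$.

**Operator learning.** Neural operators are trained on pairs $(f,u_f)$, and their approximation theory concerns continuous maps on compact sets (Kovachki et al., 2023). For $\alpha>1/4$, we show that the inverse map $u_f\mapsto f$ is Hölder continuous. For $d\ge3$ and $\alpha<1/4$ this map does not exist. Some training distributions then have positive Bayes risk even when $u_f$ is observed exactly.

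**Rough priors.** A common model takes $\log f$ to be a Gaussian field with exponential covariance (Charrier, 2012). Its sample paths are $C^\alpha$ for every $\alpha<1/2$, and no better. This model lies outside the earlier stability theory and inside ours.

## 4 Theoretical Results and Algorithms

All results are stated under the following conditions.

**Assumption 4.1.**

1. $d\ge2$, and $\mathcal O$ is bounded and connected, with smooth boundary.
2. $g$ is smooth and strictly positive on $\overline{\mathcal O}$.
3. $0<\alpha<1/2$, $R>0$ and $0<f_{\min}<1$.

Positivity of $g$ is the usual condition for identifiability of smooth conductivities. The restriction $\alpha<1/2$ loses nothing for learnability, since a smoother ball is contained in a rougher one of larger radius. The radius $R$ may be arbitrarily large in the positive results and arbitrarily small in the negative ones.

### 4.1 Preliminaries

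**Lemma 4.2.** *The map $f\mapsto u_f$ is continuous from the compact set $\mathcal F_\alpha\subset C(\overline{\mathcal O})$ to $C^1(\overline{\mathcal O})$. Uniformly over $\mathcal F_\alpha$,*
$$\|u_f\|_{C^{1,\alpha}(\overline{\mathcal O})}\le C,\qquad c\delta\le u_f\le C\delta,\qquad u_f+|\nabla u_f|^2\ge c.$$

*Proof.* The first bound is the Schauder estimate in divergence form (Gilbarg and Trudinger, 2001, Theorems 8.33 and 8.34), and it gives $u_f\le C\delta$. By (2), $\|\nabla u_f-\nabla u_{f'}\|_{L^2}\le C\|f-f'\|_\infty$. Continuity into $C^1$ then follows from the Arzelà–Ascoli theorem.

The strong maximum principle gives $u_f>0$ in $\mathcal O$. Hopf's lemma for Hölder coefficients (Sabina de Lis, 2015) states that a positive $C^1(\overline{\mathcal O})$ supersolution vanishing on the boundary has nonzero normal derivative there. Thus the two lower bounds hold for each $f$. They persist under small $C^1$ perturbations that vanish on the boundary, so compactness makes them uniform. ∎

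We also need a pointwise Schauder estimate. Here $B_r$ is the ball of radius $r$ about the origin.

**Lemma 4.3.** *Let $\beta\ge\alpha$ with $\beta\ne1$. Suppose that $z$ is continuous and*
$$\Delta z=\sum_{i,j}\partial_i\partial_jG_{ij}+p\quad\text{in }B_1,$$
*where $|z|,|p|\le1$, $G(0)=0$, and $[G]_{\alpha,B_r}\le r^{\beta-\alpha}$ for $r\le1$. Then $[z]_{\alpha,B_r}\le C_\beta\, r^{\min(\beta,1)-\alpha}$ for $r\le1/8$.*

*Proof.* Let $\Gamma$ be the fundamental solution of $\Delta$, and put $\mathcal TG=\sum\partial_i\partial_j(\Gamma*G_{ij})$. Take a smooth cutoff $\chi$, supported in $B_1$ and equal to one on $B_{1/2}$, and let $\chi_r=\chi(\cdot/(4r))$. Then
$$z=\mathcal T(\chi_rG)+\mathcal T((\chi-\chi_r)G)+\Gamma*(\chi p)+z_0,$$
where $z_0$ is harmonic and bounded by $C$ on $B_{1/2}$. The last two terms have bounded gradients on $B_{1/8}$.

By the Hölder estimate for Newtonian potentials (Gilbarg and Trudinger, 2001, Lemma 4.4), the first term has seminorm at most $C[\chi_rG]_\alpha\le Cr^{\beta-\alpha}$ on $B_r$. Since $|G(y)|\le|y|^\beta$, the gradient of the second term on $B_r$ is at most $C\int_{2r}^1s^{\beta-2}ds\le C_\beta r^{\min(\beta,1)-1}$. ∎

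### 4.2 Stability of the Inverse Problem

The next lemma is the key to the positive result. It shows that a certain inner product of two $C^\alpha$ fields is twice as regular as its factors.

**Lemma 4.4.** *Let $f\in\mathcal F_\alpha$ and $B(x_0,\rho)\subset\mathcal O$ with $\rho\le1$. Suppose that $\nabla\cdot(f^{-1}\nabla\psi)=0$ and $\|\nabla\psi\|_{C^\alpha}\le1$ on this ball. Then, for $|x-x_0|\le\rho/8$,*
$$|(\nabla u_f\cdot\nabla\psi)(x)-(\nabla u_f\cdot\nabla\psi)(x_0)|\le C\rho^{-\alpha}|x-x_0|^{2\alpha}.$$

*Proof.* Put $\mu=f/f(x_0)$, $E=\nabla u_f$ and $D=\nabla\psi$. Let $E_0,D_0$ be the values of $E,D$ at $x_0$. The two equations can be written as
$$\Delta u_f=-g/f(x_0)-\nabla\cdot((\mu-1)E),\qquad \Delta\psi=\nabla\cdot((\mu-1)\mu^{-1}D).$$
Therefore $z=D_0\cdot(E-E_0)+E_0\cdot(D-D_0)$ satisfies
$$\Delta z=\sum_{i,j}\partial_i\partial_jG_{ij}-\frac{D_0\cdot\nabla g}{f(x_0)},\qquad G_{ij}=(\mu-1)\big(\mu^{-1}D^iE_0^j-D_0^iE^j\big).$$
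Both factors of $G_{ij}$ are $C^\alpha$ and vanish at $x_0$. Hence $[G]_{\alpha,B(x_0,r)}\le Cr^\alpha$.

Apply Lemma 4.3 with $\beta=2\alpha$ to a constant multiple of $\rho^{-\alpha}z(x_0+\rho\,\cdot)$. Since $z(x_0)=0$, we obtain $|z(x)|\le C\rho^{-\alpha}|x-x_0|^{2\alpha}$. The claim follows from $E\cdot D-E_0\cdot D_0=z+(E-E_0)\cdot(D-D_0)$. ∎

Appendix A uses this lemma to prove the following estimate.

**Theorem 4.5.** *Let $\alpha>1/4$ and $\nu=(4\alpha-1)/(6\alpha)$. For all $f,f'\in\mathcal F_\alpha$,*
$$\|f'-f\|_{L^2}\le C\,\mathcal E(f',f)^{\nu}.$$

In the plane, a stream function gives identifiability for every exponent. The proof is in Appendix B.

**Theorem 4.6.** *Let $d=2$. If $f,f'\in\mathcal F_\alpha$ and $u_f=u_{f'}$, then $f=f'$.*

### 4.3 Proposed Algorithm

Theorem 4.5 suggests minimizing the population risk $\frac12\mathcal E(f,f^\circ)^2$. This risk is convex in $f$ and depends on $f^\circ$ only through $\nabla u_{f^\circ}$. If $\delta(x)>b$, a single observation gives an unbiased estimate of the smoothed gradient:
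$$\mathbb E\big[|\mathcal O|\,\mathbf Y\,\nabla\kappa_b(x-\mathbf X)\big]=(\kappa_b*\nabla u_{f^\circ})(x). \tag{3}$$
We average these estimates into a field $\hat E$ and minimize
$$\hat{\mathcal R}(f)=\tfrac12\|\nabla\cdot(f\hat E)+g\|_{H^{-1}}^2.$$
If $z\in H_0^1$ solves $-\Delta z=\nabla\cdot(f\hat E)+g$, the $L^2$ gradient of $\hat{\mathcal R}$ at $f$ is $-\hat E\cdot\nabla z$. This gradient is Lipschitz in $f$ with constant $\|\hat E\|_\infty^2$. Let $\Pi$ be the $L^2$ projection onto the closed convex set $\mathcal F_\alpha$.

**Algorithm 1.** *Input:* the sample $\{\mathbf X_i,\mathbf Y_i\}_{i=1}^n$.

1. Set $b=n^{-1/(2\alpha+2+d)}$ and $\hat E(x)=1_{\{\delta(x)>b\}}\frac{|\mathcal O|}{n}\sum_i\mathbf Y_i\nabla\kappa_b(x-\mathbf X_i)$.
2. Set $\Lambda=1+\|\hat E\|_\infty^2$ and $f=1$.
3. Repeat $\lceil n\Lambda\rceil$ times: solve $-\Delta z=\nabla\cdot(f\hat E)+g$ in $H^1_0$, then replace $f$ by $\Pi(f+\Lambda^{-1}\hat E\cdot\nabla z)$.

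*Output:* the last iterate $\hat f_n$.

### 4.4 Main Result

**Theorem 4.7.** *Under Assumption 4.1, the following statements hold.*

1. *If $\alpha>1/4$, Algorithm 1 satisfies*
$$\sup_{f^\circ\in\mathcal F_\alpha}\mathbb E\|\hat f_n-f^\circ\|_{L^2}^2\le C\,n^{-\frac{4\alpha-1}{3(2\alpha+2+d)}}.$$
2. *If $d=2$, this supremum tends to zero for every $\alpha$.*
3. *If $d\ge3$ and $\alpha<1/4$, there are distinct $f_0,f_1\in\mathcal F_\alpha$, both equal to $1$ near $\partial\mathcal O$, such that $u_{f_0}=u_{f_1}$. Consequently $\inf_n\mathfrak M_n>0$.*
4. *If $d\ge3$, $\alpha>1/4$ and $\nu'>(4\alpha-1)/(6\alpha)$, then Theorem 4.5 fails with $\nu'$ in place of $\nu$, and $\mathfrak M_n\ge c_{\nu'}\,n^{-\nu'}$.*

Appendix C contains the construction behind parts 3 and 4, and Appendix D completes the proof.

The critical exponent is thus $0$ in the plane and $1/4$ in every higher dimension. By parts 1 and 4, for fixed $d\ge3$, the degree of the sample complexity as a polynomial in the inverse accuracy is of order $1/(4\alpha-1)$. Part 3 does not depend on the noise or the design, since the two solutions agree everywhere.

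## 5 Conclusion

Learning a conductivity from one Darcy experiment requires smoothness when $d\ge3$, and the critical Hölder exponent is $1/4$. Above it, gradient descent on a convex risk learns at a polynomial rate. Below it, no amount of data suffices.

Three questions remain open. We do not decide the endpoint $\alpha=1/4$. For $1/4<\alpha<1/2$ the stability exponent is sharp, but our two statistical exponents agree only up to a factor depending on $d$. For $d=2$ and $\alpha\le1/4$, we prove uniform consistency without a rate.

## A Proof of Theorem 4.5

Put $u=u_f$, $J=f\nabla u$ and $\theta=(f'-f)/f$, so that $\|\theta\|_{C^\alpha}\le C$. There is a field $r$ with $\|r\|_{L^2}=\mathcal E(f',f)$ such that, for every compactly supported Lipschitz function $\varphi$,
$$\int J\cdot\nabla\varphi=\int g\varphi,\qquad \int\theta J\cdot\nabla\varphi=\int r\cdot\nabla\varphi. \tag{4}$$

**Step 1: coordinates.** Extend $f$ to $\mathbb R^d$, preserving its bounds and its Hölder seminorm. On a ball $B(x_j,r_0)$, let $\Psi_j$ be the map whose components solve $\nabla\cdot(f^{-1}\nabla\psi)=0$ and which equals the identity on the boundary.

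The $i$th component of $\Psi_j-\mathrm{id}$ solves the same equation with right side $-\partial_i(f^{-1}-f(x_j)^{-1})$ and zero boundary values. The rescaled Schauder estimate gives $|D\Psi_j-I|\le Cr_0^\alpha$ and $[D\Psi_j]_\alpha\le C$. Fix $r_0\le1$ so that $|D\Psi_j-I|\le1/2$. Then
$$\tfrac12|x-y|\le|\Psi_j(x)-\Psi_j(y)|\le\tfrac32|x-y|.$$
Cover $\overline{\mathcal O}$ by finitely many balls $B(x_j,r_0/2)$, and let $\chi_j$ be a subordinate smooth partition of unity.

**Step 2: smoothing.** Let $\ell\le r_0/32$ and $\mathcal O_\ell=\{x\in\mathcal O:\delta(x)>16\ell\}$. For $x\in\mathcal O_\ell\cap B(x_j,r_0/2)$, define
$$k_j(x,y)=\kappa_\ell(\Psi_j(x)-\Psi_j(y)),\qquad Z_j(x)=\int k_jf\,dy,\qquad \vartheta_j(x)=\frac1{Z_j(x)}\int k_j\theta f\,dy.$$
The kernel is supported in $|y-x|\le2\ell$, and $c\le Z_j\le C$. Differentiating gives
$$\nabla\vartheta_j(x)=\frac1{Z_j(x)}\int\nabla_xk_j(x,y)\,(\theta(y)-\vartheta_j(x))f(y)\,dy. \tag{5}$$
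Set $\vartheta=\sum_j\chi_j\vartheta_j$. We have $|\vartheta_j-\theta|\le C\ell^\alpha$, and $\sum_j\nabla\chi_j=0$ gives $|\sum_j\vartheta_j\nabla\chi_j|\le C\ell^\alpha$. Therefore, on $\mathcal O_\ell$,
$$|\vartheta-\theta|\le C\ell^\alpha,\qquad|\nabla\vartheta|\le C\ell^{\alpha-1}. \tag{6}$$

The derivative along $J$ is much smaller. With $V_j=D\Psi_j\nabla u$,
$$\nabla u(x)\cdot\nabla_xk_j+\nabla u(y)\cdot\nabla_yk_j=(V_j(x)-V_j(y))\cdot(\nabla\kappa_\ell)(\Psi_j(x)-\Psi_j(y)).$$
Lemma 4.4, with $\rho=\min(\delta(x),r_0/2)$, bounds $|V_j(x)-V_j(y)|$ by $C\delta(x)^{-\alpha}\ell^{2\alpha}$. Insert this in (5) and use (4) with $\varphi=k_j(x,\cdot)$:
$$\nabla u\cdot\nabla\vartheta_j(x)=O\big(\delta(x)^{-\alpha}\ell^{3\alpha-1}\big)-\frac1{Z_j}\int r\cdot\nabla_yk_j\,dy+\frac{\vartheta_j(x)}{Z_j}\int gk_j\,dy.$$
Since $\ell^\alpha\le\ell^{3\alpha-1}$, it follows that
$$|J\cdot\nabla\vartheta|(x)\le C\Big(\delta(x)^{-\alpha}\ell^{3\alpha-1}+\ell^{-1-d}\int_{B(x,2\ell)}|r|+|\theta(x)|\Big). \tag{7}$$

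**Step 3: energy balance.** By Lemma 4.2, $w=(u-C_1\ell)_+$ has compact support in $\mathcal O_\ell$ for a suitable $C_1$. Use $\varphi=w\vartheta^2/2$ in the first identity of (4) and $\varphi=w\vartheta$ in the second. Subtracting gives
$$\frac12\int gw\vartheta^2+\frac12\int\big(\theta^2-(\theta-\vartheta)^2\big)J\cdot\nabla w=\int r\cdot\nabla(w\vartheta)-\int w(\theta-\vartheta)\,J\cdot\nabla\vartheta.$$

On $\{w>0\}$ we have $J\cdot\nabla w=f|\nabla u|^2$. For small $\ell$, Lemma 4.2 gives $w+|\nabla u|^2\ge c$ on this set, and its complement in $\mathcal O$ has measure at most $C\ell$. Since $\vartheta^2\ge\theta^2/2-(\theta-\vartheta)^2$, the left side is at least $c\|\theta\|_{L^2}^2-C\ell^{2\alpha}$.

By (6), (7) and the integrability of $\delta^{-\alpha}$, the right side is at most
$$C\big(\ell^{\alpha-1}\|r\|_{L^2}+\ell^{4\alpha-1}+\ell^\alpha\|\theta\|_{L^2}\big).$$
Young's inequality and $\ell^{2\alpha}\le\ell^{4\alpha-1}$ now give, for all $\ell$ below a constant $\bar\ell$,
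$$\|\theta\|_{L^2}^2\le C\big(\ell^{4\alpha-1}+\ell^{\alpha-1}\|r\|_{L^2}\big).$$
Take $\ell=\|r\|_{L^2}^{1/(3\alpha)}$. If this exceeds $\bar\ell$, the theorem follows from the boundedness of $\theta$. If $r=0$, let $\ell\to0$. ∎

## B Proof of Theorem 4.6

Keep the notation $u,J,\theta$, so that (4) holds with $r=0$. After decreasing $\alpha$ and enlarging $R$, we may assume that $1/\alpha$ is not an integer. The critical set $\mathcal C=\{\nabla u=0\}$ is a nonempty compact subset of $\mathcal O$. It has empty interior because $g>0$.

**Step 1: $|\nabla u|\le C\operatorname{dist}(\cdot,\mathcal C)$.** Fix $x_0\in\mathcal C$ and put $\mu=f/f(x_0)$. Then
$$\Delta\partial_iu=-\partial_ig/f(x_0)-\partial_i\nabla\cdot((\mu-1)\nabla u).$$
Suppose that $[\nabla u]_{\alpha,B(x_0,s)}\le Cs^{\beta-\alpha}$ for all small $s$. This holds for $\beta=\alpha$. Since $\mu-1$ and $\nabla u$ both vanish at $x_0$, we get $[(\mu-1)\nabla u]_{\alpha,B(x_0,s)}\le Cs^\beta$.

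After a fixed rescaling, Lemma 4.3 improves $\beta$ to $\min(\beta+\alpha,1)$. Finitely many repetitions reach $\beta=1$, with constants independent of $x_0$. This proves the claim.

**Step 2: growth along a streamline.** We use a stream function, as is usual for planar transport (Alberti et al., 2014). Near a point where $\theta J\neq0$, write the divergence-free field $\theta J$ as $\nabla^\perp H$ with $H\in C^1$. Then $(u,H)$ is a $C^1$ chart with absolute Jacobian $|\theta|f|\nabla u|^2$, and in this chart $J\cdot\nabla=f|\nabla u|^2\partial_u$. The first identity in (4) becomes
$$\partial_u\frac1{|\theta|}=-\frac{g}{|\theta|f|\nabla u|^2}$$
in the sense of distributions. Both $1/|\theta|$ and the right side are continuous, so it holds classically. Hence, along any solution of $\dot x=J(x)$, we have $\frac{d}{dt}|\theta|=g|\theta|$ as long as $\theta J\ne0$.

If $\theta\not\equiv0$, choose a point where $\theta J\ne0$. Peano's theorem gives a trajectory starting there. Since $u$ increases along it, it stays in a compact subset of $\mathcal O$ and exists for all $t\ge0$. By Step 1 and Gronwall's inequality, it never reaches $\mathcal C$. Thus $|\theta|$ grows exponentially for all time, which contradicts its boundedness. ∎

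## C Construction of Indistinguishable Conductivities

Let $u_*$ be the solution of (1) for $f\equiv1$. In this appendix and the next, constants may also depend on the parameter $\gamma$ below.

**Proposition C.1.** *Let $d\ge3$ and $0<\gamma<1/4$. There is an integer $B\ge2$ such that the following holds for every sufficiently large multiple $N$ of $B$. For each $q\ge0$ there are a smooth function $u_q$ and Lipschitz functions $f_{0,q},f_{1,q}$, with $u_q=u_*$ and $f_{0,q}=f_{1,q}=1$ outside a fixed compact subset of $\mathcal O$. For $e\in\{0,1\}$, and with $f_{e,-1}=1$, they satisfy*
$$\|f_{e,q}-f_{e,q-1}\|_{C^\alpha}\le CN^{\alpha-1/2}B^{2q(\alpha-\gamma)}, \tag{8}$$
$$\|\nabla\cdot(f_{e,q}\nabla u_q)+g\|_{H^{-1}}\le CN^{-3/2}B^{-q(1+2\gamma)}, \tag{9}$$
$$\|f_{0,q}-f_{1,q}\|_{L^2}\ge cN^{-1/2}. \tag{10}$$
*The constants do not depend on $N$ or $q$.*

We first rewrite (1) as a continuity equation. We then split any change of density into shears and smaller changes at a finer scale. Finally, we realize the shears by gradient fields and iterate.

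### C.1 Reduction to a continuity equation

Let $k=d-1\ge2$. Near an interior point where $\nabla u_*\ne0$, choose smooth coordinates $(t,x)\in\mathbb R\times\mathbb R^k$ such that $u_*=c_0t+c_1$ with $c_0>0$, and $\nabla t\cdot\nabla x_i=0$. To obtain them, extend coordinates on a level surface as constants along the gradient lines. After an affine rescaling, the chart contains $[0,3]\times[-2,2]^k$.

Let $\mathcal J$ be the volume density of the chart, and put
$$\varrho=c_0\mathcal J|\nabla t|^2,\qquad A_{ij}=\nabla x_i\cdot\nabla x_j/|\nabla t|^2.$$
These are smooth, $\varrho$ is positive and $A$ is positive definite. Given functions $\phi,\sigma$ supported in the box, with $|\partial_t\phi|\le1/2$, set
$$u=u_*+c_0\phi,\qquad f=\frac{\varrho+\sigma}{\varrho\,(1+\partial_t\phi)},\qquad v=\frac{A\nabla_x\phi}{1+\partial_t\phi}. \tag{11}$$
The coordinate formula for the divergence reads
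$$\mathcal J\,\nabla\cdot(f\nabla u)=\partial_t\big(f\varrho(1+\partial_t\phi)\big)+\operatorname{div}_x(f\varrho A\nabla_x\phi).$$
The case $\phi=\sigma=0$ gives $\partial_t\varrho=-\mathcal Jg$. Consequently,
$$\mathcal J\big(\nabla\cdot(f\nabla u)+g\big)=\partial_t\sigma+\operatorname{div}_x((\varrho+\sigma)v). \tag{12}$$
We will construct one $\phi$ and two functions $\sigma$ that make the right side small.

### C.2 Splitting a change of density into shears

Fix a smooth $1$-periodic function $w:\mathbb R\to[-1,1]$ of mean zero. We require that $w$ vanish on an open interval $I_0$, and that it map an open interval $I_1$ onto $(-1/2,1/2)$ with $w'>0$. Both intervals have closure in $(0,1)$.

For an integer $m\geq1$, put
$$B=2km+1,\qquad L=m^{-1/2},\qquad h=B^{-2}.$$
For each $j\le k$, fix an index $j'\ne j$ and define the shear
$$S_j(y)=y+L\,w(y_{j'}/h)\,\mathbf e_j,\qquad y\in\mathbb R^k.$$
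This is where we use $d\ge3$. For an axis-parallel cube $K$, let $K^{+i}$ be its enlargement by $i$ in the maximum norm. In the rest of this appendix, unmarked norms are supremum norms.

**Lemma C.2.** *Let $\sigma_-,\sigma_+$ and $F$ be smooth and supported in $K$, with*
$$\|\nabla\sigma_\pm\|\le a,\qquad\sigma_+-\sigma_-=\operatorname{div}F,\qquad\|F\|\le a.$$
*There are smooth $\tau_1,\dots,\tau_{km}$, supported in $K^{+2}$, with the following property. Put $\tau_i^+=\tau_i\circ S_{\lceil i/m\rceil}^{-1}$, $\tau_0^+=\sigma_-$ and $\tau_{km+1}=\sigma_+$. Then all these functions satisfy*
$$\|\tau_i-\sigma_-\|\le C_0a,\qquad\|\nabla\tau_i\|,\ \|\nabla\tau_i^+\|\le C_0aL/h,$$
*and, for $0\le i\le km$,*
$$\tau_{i+1}-\tau_i^+=\operatorname{div}F^{(i)},\qquad\|F^{(i)}\|\le C_0aLh,$$
*with $F^{(i)}$ smooth and supported in $K^{+4}$. The constant $C_0$ does not depend on $m$, $K$ or $a$.*

*Proof.* By homogeneity, take $a=1$. All constants in this proof are independent of $m$ and $K$.

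*Step 1: one direction at a time.* Fix $\omega\in C_c^\infty(-1/2,1/2)$ with integral one. Let $M_j$ be convolution with $\omega$ in the variable $y_j$, and let $M=M_1\cdots M_k$. For $\eta=\sigma_+-\sigma_-$, the identity $\eta=(\eta-M\eta)+\operatorname{div}MF$ shows that $\|\eta\|\le C$.

Let $\Omega(z)=1_{\{z>0\}}-\int_{-\infty}^z\omega$, and write $*_j$ for convolution in $y_j$. Define
$$G_j=MF_j+\Omega*_j(M_1\cdots M_{j-1}\eta).$$
Since $\partial_j(\Omega*_j\cdot)=I-M_j$, a telescoping sum gives $\sum_j\partial_jG_j=\eta$. The same identity shows that $G_j$, $\nabla G_j$ and $\nabla\partial_jG_j$ are bounded by $C$.

Define $\mu_0=\sigma_-$ and $\mu_i=\mu_{i-1}+L^2\partial_jG_j$, where $j=\lceil i/m\rceil$. Then $\mu_{km}=\sigma_+$. Each $\mu_i$ is supported in $K^{+1}$ and satisfies $\|\mu_i-\sigma_-\|+\|\nabla\mu_i\|\le C$.

*Step 2: one shear.* Fix $i$ and relabel the coordinates so that $j=1$ and $j'=2$. Write $\mu=\mu_{i-1}$ and $S=S_1$. Let $\langle\cdot\rangle$ denote the average in $y_2$ over the cell of the grid $h\mathbb Z$ that contains $y_2$. Define
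$$H=L^2\langle G_1\rangle+\Big\langle\int_0^{Lw(y_2/h)}\mu(y-z\mathbf e_1)\,dz\Big\rangle,\qquad\text{so that}\qquad\partial_1H=\langle\mu_i-\mu\circ S^{-1}\rangle.$$
Since $w$ has mean zero, we may subtract a constant from $\mu$ inside the integral. On the region involved, $\mu$ varies by at most $C(L+h)\le CL$. Hence $|H|\le CL^2$. For $l\ne2$, differentiation gives $|\partial_lH|\le CL$ and $|\partial_l\partial_1H|\le C$.

Take $\zeta_0\in C_c^\infty(I_0)$ with integral one, and define $1$-periodic functions by
$$\zeta_1=1_{I_1}\,\omega'(w)\,w',\qquad\zeta_2=\zeta_0-1_{I_1}\,\omega(w)\,w'.$$
They are smooth, have mean zero and vanish near the integers. Thus
$$\tau_i=\mu+L^{-1}H\,\zeta_1(y_2/h)+\partial_1H\,\zeta_2(y_2/h)$$
is smooth, and $\langle\tau_i\rangle=\langle\mu\rangle$. Substituting $z=w(y_2/h)$ on $I_1$, we find
$$\langle(\tau_i-\mu)\circ S^{-1}\rangle=\int L^{-1}H(y-Lz\mathbf e_1)\omega'(z)\,dz+\partial_1H(y)-\int\partial_1H(y-Lz\mathbf e_1)\omega(z)\,dz.$$
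The two integrals cancel after an integration by parts. Therefore $\langle\tau_i^+\rangle=\langle\mu_i\rangle$.

*Step 3: bounds.* The estimates on $H$ give $|\tau_i-\mu|\le CL$, $|\partial_2\tau_i|\le CL/h$, and $|\partial_l\tau_i|\le C$ for $l\ne2$. Moreover,
$$\partial_2\tau_i^+=\big(\partial_2\tau_i-(L/h)\,w'(y_2/h)\,\partial_1\tau_i\big)\circ S^{-1}.$$
So $\|\nabla\tau_i^+\|\le CL/h$, and also $\|\tau_i^+-\mu_i\|\le CL$.

The functions $\tau_i-\mu_{i-1}$ and $\mu_i-\tau_i^+$ are bounded by $CL$ and have zero average on every cell. Their primitives in $y_2$ are therefore bounded by $CLh$ and supported in $K^{+4}$. The lemma follows from $\tau_{i+1}-\tau_i^+=(\tau_{i+1}-\mu_i)+(\mu_i-\tau_i^+)$. ∎

### C.3 Realizing a shear by a gradient field

Consider a time interval $I=[t_0,t_0+T]\subset[0,3]$ with $T\le1$. Let $\varepsilon^{-2}$ be an integer, and put $\ell=\varepsilon^2T$. We use the variables $s=(t-t_0)/\ell\in[0,\varepsilon^{-2}]$ and $y=x/\ell$. In these variables, (12) vanishes exactly when
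$$\partial_s\sigma+\operatorname{div}_y((\varrho+\sigma)v)=0. \tag{13}$$
Unmarked derivatives in the next lemma are taken in $y$. Constants $C_m$ may depend on $m$ and the chart, but not on $I$, $\varepsilon$ or $K$.

**Lemma C.3.** *Let $j\le k$ and $\ell K^{+6}\subset[-2,2]^k$, and let $\varepsilon$ be small enough in terms of $m$. There is a smooth $\phi$, vanishing near the ends of $I$ and for $y\notin K^{+6}$, such that*
$$|\partial_t\phi|+|\nabla_{s,y}\partial_t\phi|\le C_m\varepsilon$$
*and the following holds. For every smooth $\tau$ supported in $K^{+2}$ with $\|\tau\|\le1$, the solution of (13) starting from $\tau$ is smooth, is supported in $K^{+6}$, and satisfies*
$$|\sigma-\tau|+|\nabla_{s,y}\sigma|\le C_m(\|\nabla\tau\|+\varepsilon). \tag{14}$$
*With $\tau^+=\tau\circ S_j^{-1}$, its final value $\tilde\tau$ satisfies*
$$\|\nabla\tilde\tau\|\le2\|\nabla\tau^+\|+C_m\varepsilon,\qquad\tilde\tau-\tau^+=\operatorname{div}F,\qquad\|F\|\le C_m\varepsilon, \tag{15}$$
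*where $F$ is smooth and supported in $K^{+6}$.*

*Proof.* Take $j=1$ and $j'=2$. Let $\bar w$ be a periodic primitive of $w$, and let $\chi$ be a cutoff equal to one on $K^{+4}$ and supported in $K^{+5}$. Define
$$\Theta=Lh\,\chi(y)\,\bar w(y_2/h),\qquad W=\partial_2\Theta\,\mathbf e_1-\partial_1\Theta\,\mathbf e_2.$$
The field $W$ is divergence free, and its derivatives of each fixed order are bounded by $C_m$. Its flow $Z_r$ preserves volume and satisfies $Z_1=S_1$ on $K^{+2}$.

*Step 1: an elementary pulse.* On any time slot, take a nonzero smooth $P_1$ with compact support in its interior, and put $p_1=P_1'$. The functions $1,P_1,P_1''$ are linearly independent. Hence there is a smooth $p_2$, compactly supported in the slot, with
$$\int p_2=\int P_1p_2=0,\qquad\int p_1p_2'=1.$$
Let $P_2$ be its compactly supported primitive. Then $\int p_aP_b=0$ for all $a,b\in\{1,2\}$.

Let $\Phi=p_1(s)\varphi_1(y)+p_2(s)\varphi_2(y)$. For a matrix field $\bar A(y)$, consider
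$$\frac{dy}{ds}=\frac{\varepsilon\bar A\nabla\Phi}{1+\varepsilon\partial_s\Phi}. \tag{16}$$
Put $U_a=\bar A\nabla\varphi_a$ and expand the solution in $\varepsilon$. The first-order term is $P_1U_1+P_2U_2$, which vanishes at the end of the slot. At that time the second-order term equals
$$\sum_{a,b}\Big(\int p_aP_b\Big)DU_a\,U_b-\sum_{a,b}\Big(\int p_a'p_b\Big)\varphi_aU_b=\bar A(\varphi_1\nabla\varphi_2-\varphi_2\nabla\varphi_1).$$

*Step 2: one period.* On the period $[i,i+1]$, freeze $\bar A(y)=A(t_0+\ell i,\ell y)$ and put $V=\bar A^{-1}W/2$. Let $\tilde\chi$ be a cutoff equal to one on $K^{+5}$ and supported in $K^{+6}$. In $2k$ consecutive slots, use the pulses
$$(\varphi_1,\varphi_2)=(V_l\cos y_l,\ \tilde\chi\sin y_l)\quad\text{and}\quad(\tilde\chi\cos y_l,\ V_l\sin y_l),\qquad l=1,\dots,k.$$
For each $l$, the two fields $\varphi_1\nabla\varphi_2-\varphi_2\nabla\varphi_1$ add up to $2V_l\mathbf e_l$. The first-order terms vanish after each slot, so the second-order terms add. Their sum is $2\bar AV=W$.

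This defines $\Phi$ on $[0,\varepsilon^{-2}]$, with derivatives of each fixed order bounded by $C_m$. Set $\phi=\varepsilon\ell\Phi$. The velocity $v$ in (11) is then the right side of (16) with $A$ in place of $\bar A$. This replacement changes the field by $O(\varepsilon\ell)=O(\varepsilon^3)$ in $C^2_y$. By Taylor's theorem in $\varepsilon$, the flow $X_{s',s}$ of $v$ from time $s'$ to time $s$ satisfies
$$\|X_{i,i+1}-\mathrm{id}-\varepsilon^2W\|_{C^2}\le C_m\varepsilon^3. \tag{17}$$

*Step 3: many periods.* The triple $(Z_r,DZ_r,D^2Z_r)$ solves the differential equation for $Z_r$ together with its first two variational equations. Its last two entries stay bounded for $r\le1$, and the system is Lipschitz wherever they are bounded.

By (17) and the chain rule, the corresponding triple for a composition of period maps follows Euler's scheme for this system, with step $\varepsilon^2$ and an extra error $O(\varepsilon^3)$ per step. There are at most $\varepsilon^{-2}$ steps, and incomplete periods contribute $O(\varepsilon)$. The discrete Gronwall inequality gives, for all $s'\le s$,
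$$X_{s',s}=Y\circ Z_{\varepsilon^2(s-s')},\qquad\|Y-\mathrm{id}\|_{C^2}\le C_m\varepsilon.$$
The map $Y$ depends on $s',s$ and is the identity outside $K^{+6}$.

*Step 4: transport of densities.* Write $Y_\#\psi=(\psi/\det DY)\circ Y^{-1}$, and similarly for other maps. For small $\varepsilon$,
$$\|\nabla Y_\#\psi\|\le2\|\nabla\psi\|+C_m\varepsilon\|\psi\|,\qquad\|Y_\#\psi-\psi\|\le C_m\varepsilon(\|\nabla\psi\|+\|\psi\|).$$
With $Y_\lambda=\mathrm{id}+\lambda(Y-\mathrm{id})$, testing against a smooth function shows that
$$Y_\#\psi-\psi=-\operatorname{div}\int_0^1(Y_\lambda)_\#\big(\psi\,(Y-\mathrm{id})\big)\,d\lambda.$$
The field under the divergence is bounded by $C_m\varepsilon\|\psi\|$.

For $\psi_r=(Z_r)_\#\psi=\psi\circ Z_{-r}$ and $r\le1$, both $\|\psi_r-\psi\|$ and $\|\nabla\psi_r\|$ are at most $C_m\|\nabla\psi\|$. Also,
$$\partial_r\psi_r=-W\cdot\nabla\psi_r=\partial_1(\Theta\,\partial_2\psi_r)-\partial_2(\Theta\,\partial_1\psi_r).$$
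Thus $\psi_r-\psi$ is the divergence of a field bounded by $C_m\|\nabla\psi\|$. All these fields are supported in $K^{+6}$.

Duhamel's formula for $\varrho+\sigma$ gives
$$\sigma(s)=(X_{0,s})_\#\tau+\big[(X_{0,s})_\#\varrho(0)-\varrho(0)\big]+\ell\int_0^s\big[(X_{s',s})_\#\partial_t\varrho(s')-\partial_t\varrho(s')\big]ds'.$$
The functions $\varrho$ and $\partial_t\varrho$ are bounded, and their $y$-gradients are $O(\ell)=O(\varepsilon^2)$. By the preceding estimates, each bracket has $C^1$ norm at most $C_m\varepsilon$ and is the divergence of a field bounded by $C_m\varepsilon$. Since $\ell s\le1$, the same holds for the integral term.

Applying the estimates to the first term, and using $(Z_1)_\#\tau=\tau^+$, gives (15) and the spatial part of (14). The bound on $\partial_s\sigma$ follows from (13) and $|v|+|\nabla v|\le C_m\varepsilon$. ∎

### C.4 Proof of Proposition C.1

**Parameters.** Since $2\gamma<1/2$ and $C_0$ does not depend on $m$, we can fix $m$ so large that
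$$3C_0L\le B^{-2\gamma}. \tag{18}$$
For $q\ge0$, define
$$T_q=B^{-q},\qquad\ell_q=N^{-1}B^{-2q},\qquad a_q=DN^{-1/2}B^{-2\gamma q},\qquad\varepsilon_q=(\ell_q/T_{q+1})^{1/2}.$$
Then $\ell_{q+1}=h\ell_q$, the number $\varepsilon_q^{-2}=NB^{q-1}$ is an integer, and $\varepsilon_q/a_q\le B^{1/2}/D$. Fix the constant $D$ so large that, with $C_m$ from (15),
$$C_m\varepsilon_q\le C_0a_qLh\qquad\text{for all }q. \tag{19}$$
From now on, constants may depend on $m$ and $D$.

Let $K_0=[-1,1]^k$, and let $K_{q+1}$ be the enlargement of $K_q$ by $6\ell_q$. For large $N$, all these cubes lie in $[-2,2]^k$ and every $\varepsilon_q$ is small enough for Lemma C.3.

Call a pair $(\sigma_-,\sigma_+)$ of functions of $x$ *admissible at level $q$* if
$$\|\nabla_x\sigma_\pm\|\le a_q/\ell_q,\qquad\sigma_+-\sigma_-=\operatorname{div}_xF,\qquad\|F\|\le a_q\ell_q,$$
where $\sigma_\pm$ and $F$ are smooth and supported in $K_q$.

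At stage $q$ we will have a smooth $\phi$ and, for each $e\in\{0,1\}$, a Lipschitz $\sigma$. They make (12) vanish except on finitely many *pending* time intervals of length $T_q$. On a pending interval, $\phi=0$ and $\sigma$ interpolates linearly between the members of an admissible pair.

**Stage 0.** Fix a nonzero smooth $\chi_0$ supported in $K_0$, and put
$$\eta=\partial_{x_1}\big(c\,a_0\ell_0\,\chi_0(x)\sin(x_1/\ell_0)\big).$$
For small $c$, the pair $(0,\eta)$ is admissible at level $0$. For large $N$, we have $\|\eta\|_{L^2}\ge c'N^{-1/2}$.

Set $\phi=0$. Declare $[0,1]$ pending with the pair $(0,e\eta)$, and $[2,3]$ pending with the pair $(e\eta,0)$. On $[1,2]$, set $\sigma=e\eta$. This middle interval is never modified, which gives (10).

**From stage $q$ to stage $q+1$.** Take a pending interval with pair $(\sigma_-,\sigma_+)$. In the variable $y=x/\ell_q$, Lemma C.2 applies with $a=a_q$ and $K=K_q/\ell_q$. It yields functions $\tau_i$.

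Divide the interval into $B=2km+1$ equal pieces. On piece number $2i$, apply Lemma C.3 with $\varepsilon=\varepsilon_q$, $j=\lceil i/m\rceil$ and initial value $\tau_i$. Call the final value $\tilde\tau_i$, and put $\tilde\tau_0=\sigma_-$. For $0\le i\le km$, declare piece number $2i+1$ pending with the pair $(\tilde\tau_i,\tau_{i+1})$.

By Lemma C.2, (15) and (19), both members of a new pair have $y$-gradient at most $3C_0a_qL/h$. Their difference is the $y$-divergence of a field bounded by $2C_0a_qLh$. Returning to the variable $x$ and using (18), the pair is admissible at level $q+1$.

By Lemma C.2 and (14), every function created in this step is within $Ca_q$ of $\sigma_-$. By induction, all functions in the construction are bounded by $C\sum_qa_q\le CN^{-1/2}$. For large $N$, this verifies the hypothesis $\|\tau_i\|\le1$ of Lemma C.3 at every step.

The function $\phi$ in Lemma C.3 does not depend on $\tau$. Thus the same $\phi$ is obtained for $e=0$ and $e=1$. We define $u_q$ and $f_{e,q}$ from the stage-$q$ functions by (11).

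**Estimates.** On a pending interval of stage $q$, the right side of (12) equals $\operatorname{div}_x(F/T_q)$. Elsewhere it vanishes, and there are no interface terms because $\sigma$ is continuous. In the original coordinates, the residual is therefore the divergence of a field bounded by $Ca_q\ell_q/T_q$. This proves (9).

The difference $f_{e,q+1}-f_{e,q}$ is continuous and vanishes outside the pending intervals of stage $q$. On each such interval, the old and new $\sigma$ are within $Ca_q$ of $\sigma_-$. By (14), admissibility and $T_q\ge\ell_q$, both are Lipschitz in $(t,x)$ with constant $Ca_q/\ell_q$. The new $\partial_t\phi$ is bounded by $Ca_q$ and obeys the same Lipschitz bound.

Hence $f_{e,q+1}-f_{e,q}$ has supremum at most $Ca_q$ and Lipschitz constant at most $Ca_q/\ell_q$. Its $C^\alpha$ norm is at most
$$Ca_q\ell_q^{-\alpha}\le CN^{\alpha-1/2}B^{2q(\alpha-\gamma)}.$$
The same argument bounds $f_{e,0}-1$. This proves (8). ∎

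## D Proof of Theorem 4.7

**Part 1.** Write $u=u_{f^\circ}$. By (3) and Lemma 4.2, the integrated squared bias of $\hat E$ is at most $C(b^{2\alpha}+b)$, where the second term comes from the boundary strip. The integrated variance is at most $C/(nb^{d+2})$. Thus
$$\mathbb E\|\hat E-\nabla u\|_{L^2}^2\le Cn^{-2\alpha/(2\alpha+2+d)}.$$

For a convex function with $\Lambda$-Lipschitz gradient, $j$ projected gradient steps of size $1/\Lambda$ leave an optimization error of at most $\Lambda\operatorname{diam}(\mathcal F_\alpha)^2/(2j)$ (Beck and Teboulle, 2009, Theorem 3.1, whose proof holds in any Hilbert space). Hence
$$\hat{\mathcal R}(\hat f_n)\le\hat{\mathcal R}(f^\circ)+C/n\le C\|\hat E-\nabla u\|_{L^2}^2+C/n.$$
By the triangle inequality, $\mathcal E(\hat f_n,f^\circ)\le(2\hat{\mathcal R}(\hat f_n))^{1/2}+C\|\hat E-\nabla u\|_{L^2}$. Therefore, for every $\alpha$,
$$\mathbb E\,\mathcal E(\hat f_n,f^\circ)^2\le Cn^{-2\alpha/(2\alpha+2+d)}. \tag{20}$$
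For $\alpha>1/4$, Theorem 4.5 and Jensen's inequality bound the risk by a constant times the $\nu$th power of (20). Since $2\alpha\nu=(4\alpha-1)/3$, this is the claimed rate.

**Part 2.** The residual $\mathcal E$ is continuous on the compact set $\mathcal F_\alpha^2$. By (2) and Theorem 4.6, it vanishes only on the diagonal. For each $\epsilon>0$, there is therefore $C_\epsilon$ such that $\|f'-f\|_{L^2}^2\le\epsilon+C_\epsilon\mathcal E(f',f)^2$ on $\mathcal F_\alpha^2$. Now apply (20).

**A common estimate for parts 3 and 4.** Suppose that both functions $f_{e,q}$ of Proposition C.1 belong to $\mathcal F_\alpha$. Testing (9) against $u_q-u_{f_{e,q}}\in H_0^1$ for $e=0,1$ gives
$$\|\nabla u_{f_{0,q}}-\nabla u_{f_{1,q}}\|_{L^2}\le CN^{-3/2}B^{-q(1+2\gamma)}. \tag{21}$$

**Part 3.** Choose $\gamma\in(\alpha,1/4)$. The bounds (8) are summable, so $f_{e,q}$ converges in $C^\alpha$ to some $f_e$. All iterates are within $CN^{\alpha-1/2}$ of $1$ in $C^\alpha$. Fix $N$ so large that they belong to $\mathcal F_\alpha$.

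Let $q\to\infty$. By (21) and Lemma 4.2, $u_{f_0}=u_{f_1}$. By (10), $f_0\ne f_1$. The data have the same law under both conductivities, so $\mathfrak M_n\ge\|f_0-f_1\|_{L^2}^2/4$ for every $n$.

**Part 4.** Now $\gamma<1/4<\alpha$, and summing (8) gives
$$\|f_{e,q}-1\|_{C^\alpha}\le CN^{\alpha-1/2}B^{2q(\alpha-\gamma)}.$$
For large $N$, take the largest $q$ for which the right side is at most $\min(R,1-f_{\min})$. Then $f_{e,q}\in\mathcal F_\alpha$, and $B^q$ is of order $N^{(1-2\alpha)/(4(\alpha-\gamma))}$. By (10) and (21),
$$\|f_{0,q}-f_{1,q}\|_{L^2}^2\ge cN^{-1},\qquad\|\nabla u_{f_{0,q}}-\nabla u_{f_{1,q}}\|_{L^2}^2\le CN^{-p},$$
where
$$p=3+\frac{(1+2\gamma)(1-2\alpha)}{2(\alpha-\gamma)}\longrightarrow\frac{6\alpha}{4\alpha-1}\qquad\text{as }\gamma\uparrow\tfrac14.$$
Choose $\gamma$ so that $p\nu'>1$. By (2), letting $N\to\infty$ rules out the stability exponent $\nu'$.

Finally, take $N$ of order $n^{1/p}$. The Kullback–Leibler divergence between the two sample laws is $\frac{n}{2|\mathcal O|}\|u_{f_{0,q}}-u_{f_{1,q}}\|_{L^2}^2$, which is bounded by Poincaré's inequality. Two laws with bounded divergence cannot be tested against each other with error below a positive constant (Tsybakov, 2009, Theorem 2.2). Hence $\mathfrak M_n\ge cN^{-1}\ge c_{\nu'}n^{-\nu'}$. ∎
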